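\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\newtheorem{example}{EXAMPLE}[section]

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{{\hfill $\Box$}\bigskip}
\newcommand{\nt}{\noindent}
\newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\bS}{\mathbb S}
\newcommand{\bF}{\mathbb F}
\newcommand{\id}{{\rm id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

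\title{On the Convergence of the Accelerated Riccati Iteration Method without Monotonicity or Mean-Square Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Riccati iteration method and its accelerated version for the continuous coupled algebraic Riccati equation, with positive shifts and an arbitrary positive semidefinite initial guess. The equation is first restricted to the invariant subspaces generated by the initial guess and the constant term. We then prove that the feasibility of a linear matrix inequality is necessary and sufficient for convergence that persists under a class of summable errors. Neither mean-square stabilizability nor mean-square detectability is assumed. In particular, for positive shifts, the convergence proved by Rajasingam and Xu needs neither their sign condition on the initial residual nor their stability condition on the upper bound. We also give a necessary and sufficient condition for R-linear convergence of the exact iteration, and we show that their increasing sequences always converge R-linearly.
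\end{abstract}

\nt {\bf Keywords}: continuous coupled algebraic Riccati equation, Markovian jump linear system, accelerated Riccati iteration, inexact iteration, linear matrix inequality, rate of convergence

\nt {\bf AMS Subject Classification}: 15A24, 15B48, 47H07, 65F45, 93E20

\section{Introduction}
\label{intro}

All matrices below are real. For symmetric $X$ and $Y$, we write $X \succeq Y$ if $X-Y$ is positive semidefinite and $X \succ Y$ if it is positive definite. The range and the Moore--Penrose inverse of $X$ are $\ran X$ and $X^\dagger$. A matrix or linear map is stable if its eigenvalues have negative real parts. A pair $(A,S)$ is stabilizable if $A-SK$ is stable for some $K$, and $(A,Q)$ is detectable if $(A^T,Q^T)$ is stabilizable. A sequence converges R-linearly if its error is $O(\theta^k)$ for some $0<\theta<1$.

Our subject is the continuous coupled algebraic Riccati equation (CCARE)
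\be
\label{ccare}
\cR_i(X):=A_i^TX_i+X_iA_i-X_iS_iX_i+\sum_{j \ne i}\delta_{i,j}X_j+Q_i=0, \quad i=1,\ldots,N,
\ee
where $S_i \succeq 0$, $Q_i \succeq 0$, and $\delta_{i,j} \ge 0$. It governs the linear-quadratic control of Markovian jump linear systems \cite{CosFraTod13}. We identify a tuple $X=(X_1,\ldots,X_N)$ with a block diagonal matrix. A tuple $X \succeq 0$ is a {\it solution}, a {\it subsolution}, or a {\it supersolution} if $\cR(X)=0$, $\cR(X) \succeq 0$, or $\cR(X) \preceq 0$, respectively.

The following two methods replace (\ref{ccare}) with a sequence of uncoupled Riccati equations. Both use shifts $\rho_i \ge 0$, which we always assume to be {\it admissible}: $(A_i-\rho_iI,S_i)$ is stabilizable and $(A_i-\rho_iI,Q_i)$ is detectable. All sufficiently large shifts are admissible, so this does not restrict the equation.

\begin{algorithm}
\label{ricca}
{\rm (Riccati iteration \cite{CosVal04})} Given $X^{(k)} \succeq 0$, let $X_i^{(k+1)}$ be the solution $Y \succeq 0$ of
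$$(A_i-\rho_iI)^TY+Y(A_i-\rho_iI)-YS_iY+\sum_{j \ne i}\delta_{i,j}X_j^{(k)}+Q_i+2\rho_iX_i^{(k)}=0.$$
\end{algorithm}

\begin{algorithm}
\label{accel}
{\rm (Accelerated Riccati iteration \cite{Iva08})} Solve the same equations in the order $i=1,\ldots,N$, with $X_j^{(k+1)}$ in place of $X_j^{(k)}$ for $j<i$.
\end{algorithm}

Ivanov \cite{Iva08} asked when, and how fast, Algorithm \ref{accel} converges. The main result of Rajasingam and Xu \cite[Theorem 2.1 and Corollary 2.1]{RajXu17} says that the iterates increase to a solution if
\begin{itemize}
\item[(H1)] $X^{(0)} \preceq \hat X$ for some supersolution $\hat X$,
\item[(H2)] $X^{(0)}$ is a subsolution, and
\item[(H3)] every $A_i-\rho_iI-S_i\hat X_i$ is stable.
\end{itemize}
They also treat decreasing sequences and compare the iterates of the two algorithms, but they do not bound the rate.

Related results restrict either the initial guess or the system. Do Val, Geromel, and Costa \cite{ValGerCos99} need no initialization condition for unshifted methods, but their results concern the mean-square stabilizing solution. Costa and do Val \cite{CosVal04} start from zero, as do later variants with tuning parameters such as \cite{MaLiWuZha20}. For stochastic Riccati equations, Huang, Kuo, Li, and Lin \cite{HuaKuoLiLin23} prove monotone convergence of an analogous method from zero or from a suitable supersolution. They show that the analogue of (H3) is automatic when $\hat X$ is a solution, and they obtain an R-linear rate when the derivative of the iteration at the limit has spectral radius below one. On general cones, Lins \cite[Theorem 3.1]{Lin23} proves convergence of relaxed nonexpansive iterations that have a fixed point in the interior of the cone. In our problem all solutions may lie on the boundary.

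This paper has three main results, each valid for both algorithms. The first two assume positive shifts and concern the equation restricted to the invariant subspaces generated by $Q$ and $X^{(0)}$.
\begin{itemize}
\item Theorem \ref{main} shows that the iteration converges under all summable errors of the form (\ref{inexact}) if and only if some feedback has finite cost and keeps the second moments of the state bounded. This condition is equivalent to a linear matrix inequality. It allows systems that are not mean-square stabilizable and have a continuum of singular solutions. It follows from (H1) alone, so (H2) and (H3) are not needed for convergence.
\item Theorem \ref{rate} characterizes R-linear convergence of the exact iteration by an eigenvector test. The limit need not be an isolated solution.
\item Theorem \ref{mono} shows that (H1) and (H2) always give an R-linear rate, even when some shifts vanish.
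\end{itemize}
The examples in Section \ref{examples} show that Theorem \ref{main} can fail for zero shifts, and that its condition, while sufficient, is not necessary for the error-free iteration alone to converge.

\section{Convergence of the Regular and Accelerated Iterations}
\label{conv}

We begin with notation and several lemmas. Since we shall restrict the equation to subspaces, we allow blocks of different sizes, possibly zero, and couplings of the form
$$\Pi(X)_i=\sum_{j \ne i}C_{ij}^TX_jC_{ij}.$$
Equation (\ref{ccare}) has $C_{ij}=\sqrt{\delta_{i,j}}\,I$. Let $\bS$ be the space of symmetric tuples, with $\ip{X}{Y}=\tr XY$, the associated norm, and adjoints marked by $*$. A linear map on $\bS$ is {\it positive} if it preserves positive semidefiniteness. For $X,Y \succeq 0$, recall that $\ip{X}{Y}=0$ if and only if $XY=0$.

For a tuple $K$ of square matrices, put
$$\cL X=A^TX+XA+\Pi(X), \qquad \cL_KX=\cL X-K^TSX-XSK,$$
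$$Q_K=Q+K^TSK, \qquad \cD_K(X)=(X-K)^TS(X-K).$$
Completing the square gives
\be
\label{square}
\cR(X)=\cL X-XSX+Q=\cL_KX+Q_K-\cD_K(X).
\ee
Expansion in powers of $\Pi$ shows that $e^{t\cL_K}X \succeq e^{t(A-SK)^T}Xe^{t(A-SK)}$ for $X \succeq 0$ and $t \ge 0$. In particular, $e^{t\cL_K}$ is positive.

The problem is {\it mean-square stabilizable} if some $\cL_K$ is stable. We use a weaker notion: $K$ is a {\it finite-cost gain} if
$$\sup_{t \ge 0}\|e^{t\cL_K}\|<\infty \quad \mbox{and} \quad \int_0^\infty e^{t\cL_K}Q_K\,dt \ \mbox{ converges}.$$
Every solution $Y$ satisfies $\cL_YY=-Q_Y$, and hence
\be
\label{cost}
e^{t\cL_Y}Y+\int_0^te^{s\cL_Y}Q_Y\,ds=Y.
\ee

Define the positive map $\cM$ by $(\cM X)_i=2\rho_iX_i+\sum_jC_{ij}^TX_jC_{ij}$, where the sum is over $j \ne i$ for Algorithm \ref{ricca} and over $j>i$ for Algorithm \ref{accel}. A step $X \mapsto Y$ of either algorithm then reads
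\be
\label{step}
\cR(Y)=\cM(Y-X).
\ee

The first lemma collects classical facts about a single equation.

\begin{lemma}
\label{care}
{\rm (see \cite{LanRod95,Wil71})} Let $S,Q \succeq 0$, with $(A,S)$ stabilizable and $(A,Q)$ detectable. For each $G \succeq Q$, the equation $f(X):=A^TX+XA-XSX+G=0$ has exactly one solution $X \succeq 0$. It depends continuously on $G$, and $A-SX$ is stable. If $Y \succeq 0$, then $f(Y) \succeq 0$ implies $Y \preceq X$, and $f(Y) \preceq 0$ implies $Y \succeq X$.
\end{lemma}

The last implication needs no stability assumption on $Y$. Indeed, $Y$ solves the equation with constant term $G-f(Y) \succeq Q$, and the first implication applies to that equation.

\begin{lemma}
\label{order}
For $X \succeq 0$, equation (\ref{step}) has exactly one solution $Y=\cT(X) \succeq 0$. The map $\cT$ is continuous, its fixed points are the solutions of the CCARE, and the following hold.
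\begin{itemize}
\item[(i)] If $X,Y \succeq 0$ and $\cR(Y) \succeq \cM(Y-X)$, then $Y \preceq \cT(X)$. The same is true with the last two inequalities reversed.
\item[(ii)] $\cT$ is order-preserving and concave. In particular, $\cT(tX) \succeq t\cT(X)$ for $0 \le t \le 1$, and $\cT(tX) \preceq t\cT(X)$ for $t \ge 1$.
\end{itemize}
\end{lemma}
\bp
Everything except (ii) follows by applying Lemma \ref{care} to the components $i=1,\ldots,N$ in turn. If $X \preceq X'$, then $\cR(\cT(X)) \succeq \cM(\cT(X)-X')$, so (i) gives $\cT(X) \preceq \cT(X')$. Since $\cR$ is concave, any convex combination of pairs $(X,\cT(X))$ satisfies the hypothesis of (i). This proves concavity, and the last assertions follow from $\cT(0) \succeq 0$.
\ep

Suppose that all $F_i=A_i-\rho_iI-S_iK_i$ are stable, as is the case for $K=\cT(X)$. Then $(\cM-\cL_K)Y=X$ can be solved by forward substitution through $N$ Lyapunov equations. Thus $\cG_K=(\cM-\cL_K)^{-1}$ exists and is positive, with
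\be
\label{green}
(\cG_KX)_i \succeq \int_0^\infty e^{tF_i^T}X_ie^{tF_i}\,dt \qquad (X \succeq 0).
\ee
By (\ref{square}) and (\ref{step}),
\be
\label{affine}
\cT(X)=\cG_K\big(\cM X+Q_K-\cD_K(\cT(X))\big).
\ee

Next, call a family $V=(V_1,\ldots,V_N)$ of subspaces {\it invariant} if
$$\ran Q_i \subseteq V_i, \qquad A_i^TV_i \subseteq V_i, \qquad C_{ij}^TV_j \subseteq V_i \quad (j \ne i).$$
The space $\bS(V)=\{X \in \bS: \ran X_i \subseteq V_i \mbox{ for all } i\}$ is then preserved by $\cL$, $\cM$, and $\cR$. Let the columns of $E_i$ be an orthonormal basis of $V_i$. In the coordinates $X=E\tilde XE^T$, these three maps become those of the problem with data
$$E_i^TA_iE_i, \qquad E_i^TS_iE_i, \qquad E_i^TQ_iE_i, \qquad E_j^TC_{ij}E_i.$$
We call this problem the {\it restriction} to $V$.

The shifts remain admissible for the restriction. An eigenvector $v$ of $E_i^TA_i^TE_i$ in $\ker E_i^TS_iE_i$ gives the eigenvector $E_iv$ of $A_i^T$ in $\ker S_i$, so stabilizability is inherited by the Hautus test. A stable matrix $A_i^T-\rho_iI-Q_iL$ preserves $V_i$ and is stable there, so detectability is inherited as well. By uniqueness, $\cT$ preserves $\bS(V)$ and acts there as the iteration map of the restriction.

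Let $V(X^{(0)})$ be the smallest invariant family containing the ranges of the $X_i^{(0)}$. The restriction to $V(X^{(0)})$ is the {\it reduced problem}. Passing to it does not change the iterates, and it is the original problem if, for instance, $Q+X^{(0)} \succ 0$.

An {\it inexact run} is a sequence in the reduced problem that starts at $X^{(0)}$ and satisfies
\be
\label{inexact}
(1-\epsilon_k)\cT(X^{(k)}) \preceq X^{(k+1)} \preceq \cT(X^{(k)})+\epsilon_kI,
\ee
where $0 \le \epsilon_k<1$ and $\sum_k\epsilon_k<\infty$. The {\it exact run} is the special case $\epsilon_k=0$.

\begin{lemma}
\label{support}
The ranges of a supersolution form an invariant family. If all $\rho_i>0$, then in the reduced problem $\cT^k(X^{(0)}) \succ 0$ for large $k$. In this case, for every inexact run and every solution $Y$ of the reduced problem, there is $c>0$ such that $X^{(k)} \succeq cY$ for all large $k$.
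\end{lemma}
\bp
Let $X,Y \succeq 0$ satisfy $G:=\cR(Y)-\cM(Y-X) \preceq 0$, and let $x \in \ker Y_i$. The terms of $G_i$ without a factor $Y_i$ are $Q_i$, $2\rho_iX_i$, and $C_{ij}^TX'_jC_{ij}$, where each $X'_j$ is $X_j$ or $Y_j$. They are positive semidefinite, so $x^TG_ix=0$. Hence $G_i$ and each of these terms annihilate $x$, and it follows that $Y_iA_ix=0$. Taking $X=Y$ proves the first assertion.

Now let all $\rho_i>0$ and take $Y=\cT(X)$. The same argument gives $\ran Y \supseteq \ran X$, and it shows that the ranges form an invariant family if equality holds. Therefore the ranges of $\cT^k(X^{(0)})$ grow until they fill $V(X^{(0)})$.

Finally, given a solution $Y$, choose $m$ and $0<c_0 \le 1$ with $\cT^m(X^{(0)}) \succeq c_0Y$. Put $p=\prod_k(1-\epsilon_k)>0$. Lemma \ref{order}(ii) gives $X^{(k)} \succeq p\cT^k(X^{(0)}) \succeq pc_0Y$ for $k \ge m$.
\ep

We shall use the Perron--Frobenius theorem for cones: the spectral radius of a positive map is an eigenvalue with a positive semidefinite eigenvector \cite[Chapter 1]{BerPle94}. We also need the following standard variant; compare \cite{Dam04}.

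\begin{lemma}
\label{perron}
Let $e^{t\cB}$ be positive for $t \ge 0$, and let $s$ be the largest real part of an eigenvalue of $\cB$. Then $\cB Z=sZ$ for some nonzero $Z \succeq 0$. If $e^{t\cB}$ is unbounded on $t \ge 0$, then $s \ge 0$ and $Z$ can be chosen in the range of $\cB$.
\end{lemma}
\bp
The norm of a positive map is at most a fixed multiple of the trace of its value at $I$. The Laplace formula for the resolvent therefore gives
$$\|(z-\cB)^{-1}\| \le C\tr\big[({\rm Re}\,z-\cB)^{-1}I\big] \qquad ({\rm Re}\,z>s).$$
So $s$ is a pole, and its order $p$ is maximal among the poles with real part $s$. The map $\lim_{\lambda \downarrow s}(\lambda-s)^p(\lambda-\cB)^{-1}$ is positive and nonzero, and it equals $(\cB-s)^{p-1}$ times the spectral projector at $s$. Let $Z$ be its value at $I$. If $e^{t\cB}$ is unbounded, then either $s>0$, or $s=0$ and $p \ge 2$. In both cases $Z$ lies in the range of $\cB$.
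\ep

Call $H \succeq 0$ a {\it recession direction} if $H \ne 0$, $SH=0$, and $\cL H \succeq 0$. The recession directions of a restriction to $V$ are those of the original problem that lie in $\bS(V)$. Since $\cL_KH=\cL H$, each of them satisfies
\be
\label{recess}
e^{t\cL_K}H \succeq H \quad \mbox{for all $K$ and all $t \ge 0$}.
\ee
The next lemma is an instance of the usual theorem of alternatives for strict matrix inequalities.

\begin{lemma}
\label{altern}
Let $P \succeq 0$. There is $P' \succ 0$ with $\cL^*P' \prec S+P$ if and only if no recession direction $H$ has $HP=0$. For $P=0$, these conditions are equivalent to mean-square stabilizability.
\end{lemma}
\bp
If both $P'$ and $H$ existed, we would have $0 \le \ip{\cL H}{P'}<\ip{H}{S+P}=0$. If $P'$ does not exist, the open convex cone
$$\{\cL^*P'-t(S+P)+G: \ P' \succ 0,\ t>0,\ G \succ 0\}$$
misses the origin. Some $H \ne 0$ then has nonnegative inner product with its closure. This means that $H \succeq 0$, $\cL H \succeq 0$, and $\ip{H}{S+P} \le 0$, as required.

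For $P=0$, the choice $K=\frac12(P')^{-1}$ gives $\cL_K^*P'=\cL^*P'-S \prec 0$. Pairing this with the eigenvector in Lemma \ref{perron} shows that $\cL_K$ is stable. Conversely, a stable $\cL_K$ excludes recession directions by (\ref{recess}).
\ep

The following lemma isolates the part of $\bS$ that decays under a finite-cost gain. Part (iii) is related to results on regular splittings of singular M-matrices \cite{NeuPle78}. The inequality $\Phi X \succeq \beta X$ in its proof is the linear form of the type K condition used in \cite{Lin22}.

\begin{lemma}
\label{linear}
Let $K$ be a finite-cost gain. There is a tuple $U$ of orthogonal projectors such that $\bF=\{X \in \bS: XU=0\}$ has the following properties.
\begin{itemize}
\item[(i)] $\cL_K$ preserves $\bF$ and is stable there. If $0 \preceq X \preceq \cL_KY$ for some $Y \in \bS$, then $X \in \bF$.
\item[(ii)] $QU=0$, $SKU=0$, and $\ker U$ is an invariant family.
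\item[(iii)] If all $\rho_i>0$, then $\cG_K$ exists, and the powers of $\Phi=\cG_K\cM$ converge to a positive projector $\cE$ onto $\ker\cL_K$. The maps $\cG_K$ and $\Phi$ preserve $\bF$, and $\cE\bF=0$. If $X \succeq 0$ and $\cE\cG_KX=0$, then $X \in \bF$.
\end{itemize}
\end{lemma}
\bp
Consider the convex cone of all $X \succeq 0$ with $e^{t\cL_K}X \to 0$. Let $U$ project onto the kernel of a member of maximal rank. The cone contains every positive semidefinite tuple below one of its members, so it equals $\{X \succeq 0: XU=0\}$ and spans $\bF$. This proves the first part of (i).

If $X \succeq 0$ and $\int_0^te^{s\cL_K}X\,ds$ is bounded, then $X \in \bF$, because the integrand is integrable and has a bounded derivative. When $X \preceq \cL_KY$, this integral is at most $e^{t\cL_K}Y-Y$, which proves the rest of (i).

The same observation gives $Q_K \in \bF$, that is, $QU=SKU=0$. Next, $\cL_K(I-U)\,U=0$ by (i). Multiplying by $U$ on the left gives $(I-U_j)C_{ij}U_i=0$, and what then remains of the equation is $(I-U)AU=0$. This proves (ii).

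For (iii), note that $e^{t(A-SK)}$ is bounded, so each $F_i$ in (\ref{green}) is stable. The matrices $\int_0^1\phi(t)e^{tF_i}dt$ with $\phi \in L^2(0,1)$ form a finite-dimensional space that has $I$ in its closure. Hence one of them equals $I$. For this $\phi$, the Cauchy--Schwarz inequality gives
$$x^TX_ix \le \|\phi\|_2^2\int_0^1x^Te^{tF_i^T}X_ie^{tF_i}x\,dt \qquad (X_i \succeq 0).$$
Since all $\rho_i>0$, it follows that $\Phi-\beta\,\id$ is positive for some $0<\beta<1$.

We have $\Phi-\id=\cG_K\cL_K$, and we claim that $e^{t(\Phi-\id)}$ is bounded. Otherwise Lemma \ref{perron} gives $s \ge 0$, a nonzero $Z \succeq 0$, and $Y \in \bS$ with $\cG_K\cL_KZ=sZ$ and $\cG_K\cL_KY=Z$. Then, for some $c>0$,
$$\cL_KZ=\frac{s}{1+s}\cM Z \succeq 0, \qquad \cL_KY=\frac{1}{1+s}\cM Z \succeq cZ.$$
These imply $e^{t\cL_K}Y \succeq Y+ctZ$, which is impossible for a finite-cost gain.

Consequently, the real eigenvalues of $\Phi$ are at most $1$, and the eigenvalue $1$, if present, is semisimple. By the Perron--Frobenius theorem for $\Phi-\beta\,\id$, the spectrum of $\Phi$ lies in the disk $|z-\beta| \le 1-\beta$. Thus $\Phi^k$ converges to the projector $\cE$ onto $\ker\cL_K$ along $\ran(\cG_K\cL_K)$.

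Both $\cM$ and $\cL_K$ preserve $\bF$, and hence so do $\cG_K$, $\Phi$, and $\cE$. Therefore $\cE\bF \subseteq \bF \cap \ker\cL_K=\{0\}$. Finally, $\cE\cG_KX=0$ means that $X \in \ran\cL_K$, and (i) applies.
\ep

In the next lemma, $X-H$ is the shorted operator of \cite{AndTra75}, and (i) is its well-known extremal property.

\begin{lemma}
\label{short}
Let $U$ be a tuple of orthogonal projectors, let $X \succeq 0$, and put $H=XU(UXU)^\dagger UX$. Then $0 \preceq H \preceq X$ and $HU=XU$. Moreover:
\begin{itemize}
\item[(i)] If $0 \preceq W \preceq X$ and $WU=0$, then $W \preceq X-H$.
\item[(ii)] If $SXU=0$ and $(\cL H)U=0$, then $SH=0$ and $\cL H \succeq 0$.
\end{itemize}
\end{lemma}
\bp
We have $H=X^{1/2}\Theta X^{1/2}$, where $\Theta$ is the orthogonal projector onto $\ran(X^{1/2}U)$. This gives the first assertions. It also shows that every vector is a sum $x=u+y$ with $u \in \ran U$ and $Hy=0$. In (i),
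$$x^TWx=y^TWy \le y^T(X-H)y=x^T(X-H)x.$$
In (ii), $SH=0$ is immediate, and $x^T(\cL H)x=y^T(\cL H)y=y^T\Pi(H)y \ge 0$.
\ep

Our last lemma treats the mean-square stabilizable case, to which the general case will be reduced. For results of this kind on a single Riccati difference equation, see \cite{SouGevGoo86}. The sandwich argument goes back to Krasnoselskii \cite{Kra64}.

\begin{lemma}
\label{stab}
A problem without recession directions has a largest solution $X^+$. For each $0<c \le 1$, the iterates $\cT^k(X)$ tend to $X^+$ uniformly on bounded subsets of $\{X: X \succeq cX^+\}$.
\end{lemma}
\bp
We first show that two solutions with $X \preceq Y \preceq tX$ for some $t \ge 1$ coincide. After restricting to the ranges of $X$, we may assume $X \succ 0$. By (\ref{cost}), $K=X$ is a finite-cost gain. Take $U$ and $\bF$ from Lemma \ref{linear} and $H$ from Lemma \ref{short}. Then $SXU=0$ and
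$$\cL H=XSX-Q-\cL(X-H) \in \bF.$$
As there are no recession directions, Lemma \ref{short}(ii) forces $H=0$. Hence $U=0$, so $\cL_X$ is stable. Now $\cL_X(Y-X)=(Y-X)S(Y-X) \succeq 0$ implies $Y \preceq X$.

By Lemma \ref{altern}, some $\cL_K$ is stable. By (\ref{square}), $\hat X=-\cL_K^{-1}(Q_K+I) \succ 0$ is a supersolution. For $t \ge 1$, Lemma \ref{order} shows that $\cT^k(t\hat X)$ decreases to a solution $X^{[t]}$, with $X^{[1]} \preceq X^{[t]} \preceq tX^{[1]}$. So all $X^{[t]}$ equal one solution $X^+$, which dominates every solution. Similarly, $\cT^k(cX^+)$ increases to a solution between $cX^+$ and $X^+$, which must be $X^+$. Every set in the statement lies between $cX^+$ and some $t\hat X$, and the conclusion follows.
\ep

We can now prove the main result.

\begin{theorem}
\label{main}
Consider Algorithm \ref{ricca} or Algorithm \ref{accel}, with admissible shifts $\rho_i>0$ and any $X^{(0)} \succeq 0$. For the reduced problem, the following are equivalent.
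\begin{itemize}
\item[(a)] There is a finite-cost gain.
\item[(b)] Every inexact run, including the exact one, converges to a solution of the CCARE.
\item[(c)] Every inexact run is bounded.
\item[(d)] There are $P \succeq 0$ and $P' \succ 0$ such that
\be
\label{lmi}
\cL^*P=0, \qquad QP=0, \qquad \cL^*P' \prec S+P.
\ee
\end{itemize}
In particular, (b) depends neither on the algorithm nor on the positive admissible shifts.
\end{theorem}
\bp
Since (b) clearly implies (c), three implications remain.

\medskip
\nt\underline{(a) implies (b)}: Let $K$ be a finite-cost gain, and use the notation of Lemma \ref{linear}. By (\ref{affine}) and (\ref{inexact}),
\be
\label{upper}
X^{(k+1)}+\cG_K\cD_K(\cT(X^{(k)})) \preceq \Phi X^{(k)}+\cG_KQ_K+\epsilon_kI.
\ee
The powers of $\Phi$ are bounded, and $\sum_k\Phi^k\cG_KQ_K$ converges because $\cE\cG_KQ_K=0$. Hence the run is bounded, and $X^{(k+1)}-\cT(X^{(k)}) \to 0$. Its set $\Omega$ of cluster points is therefore nonempty and compact, with $\cT(\Omega)=\Omega$.

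We first show that $XU$ is the same for all $X \in \Omega$. Applying $\cE$ to (\ref{upper}) shows that the positive semidefinite sequence
$$\cE X^{(k)}+\sum_{l \ge k}\epsilon_l\,\cE I$$
decreases at step $k$ by at least $\cE\cG_K\cD_K(\cT(X^{(k)})) \succeq 0$. So it has a limit $Z \in \ker\cL_K$, and every $X \in \Omega$ satisfies $\cE X=Z$ and $\cE\cG_K\cD_K(X)=0$. By Lemma \ref{linear}, $\cD_K(X) \in \bF$. Since $SKU=0$, this gives
\be
\label{sxu}
SXU=0 \qquad (X \in \Omega).
\ee
Also, (\ref{affine}) now yields $\cT(X)-\Phi X \in \bF$ for $X \in \Omega$. Given $X \in \Omega$ and $m \ge 1$, write $X=\cT^m(X')$ with $X' \in \Omega$. Then $X-\Phi^mX' \in \bF$, while $\Phi^mX'-Z=(\Phi^m-\cE)X'$ tends to zero uniformly on $\Omega$. Thus $X-Z \in \bF$, that is, $XU=ZU$.

It follows that the tuple $H$ of Lemma \ref{short} is the same for all $X \in \Omega$. By (\ref{sxu}), $SH=0$, and so
$$\cL H=\cL_KH=\cL_K(H-Z) \in \bF.$$
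Lemma \ref{short}(ii) gives $\cL H \succeq 0$. Moreover,
$$\cR(H+W)=\cL W-WSW+(Q+\cL H).$$
Let $\hat\cT$ be the iteration map of the problem with constant term $Q+\cL H \succeq Q$. By uniqueness, $\cT(H+W)=H+\hat\cT(W)$ for $W \succeq 0$.

The family $\ker U$ is invariant for this new problem. The restriction to it has no recession direction, by (\ref{recess}) and the stability of $\cL_K$ on $\bF$. Let $W^+ \in \bF$ be the largest solution of the restriction. Then $H+W^+$ is a solution of the CCARE, so Lemma \ref{support} gives $0<c \le 1$ such that $X \succeq cW^+$ for all $X \in \Omega$. By Lemma \ref{short}(i), $X-H \succeq cW^+$.

Hence $\Omega-H$ is a bounded subset of $\{W \in \bF: W \succeq cW^+\}$, and $\hat\cT$ maps it onto itself. The uniform convergence in Lemma \ref{stab} forces $\Omega-H=\{W^+\}$. The run therefore converges to the solution $H+W^+$.

\medskip
\nt\underline{(c) implies (d)}: For each $m \ge 1$, define a finite sequence, depending on $m$, by
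$$B^{(0)}=I, \qquad Y^{(k)}=\cT(B^{(k)}), \qquad B^{(k+1)}=Y^{(k)}+\frac1mI \quad (0 \le k<m).$$
We claim that its last term $B^{(m)}$ is bounded independently of $m$. If not, choose for each $j \ge 1$ an $m_j$ for which the last term has trace at least $4^j$. Build an inexact run from consecutive blocks, always taking the upper bound in (\ref{inexact}). Block $j$ consists of one step with $\epsilon_k=2^{-j}$, followed by $m_j$ steps with $\epsilon_k=2^{-j}/m_j$. These errors are summable. By Lemma \ref{order}(ii), the iterate at the end of block $j$ dominates $2^{-j}B^{(m_j)}$. This contradicts (c).

For fixed $m$, put $P^{(m)}=I$ and $P^{(k)}=\cG_{Y^{(k)}}^*\cM^*P^{(k+1)} \succeq 0$ for $k<m$. Equivalently,
\be
\label{adjoint}
\cL^*P^{(k)}-SY^{(k)}P^{(k)}-P^{(k)}Y^{(k)}S=\cM^*(P^{(k)}-P^{(k+1)}).
\ee
Formula (\ref{affine}) with $K=Y^{(k)}$ gives
$$\ip{\cM Y^{(k)}}{P^{(k+1)}}=\ip{\cM B^{(k)}+Q_{Y^{(k)}}}{P^{(k)}}.$$
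Summing over $k$, we obtain
$$\tr\cM B^{(m)}=\ip{\cM I}{P^{(0)}}+\sum_{k=0}^{m-1}\ip{Q_{Y^{(k)}}}{P^{(k)}}+\frac1m\sum_{k=1}^m\ip{\cM I}{P^{(k)}}.$$
All terms are nonnegative, and $\cM I \succ 0$. Therefore
$$P^{(0)}, \qquad \bar P=\frac1m\sum_{k<m}P^{(k)}, \qquad m\ip{Q}{\bar P}, \qquad \sum_{k<m}\ip{Y^{(k)}SY^{(k)}}{P^{(k)}}$$
are bounded independently of $m$.

For symmetric $Y$ and $P \succeq 0$, we have $\|SYP\|^2 \le \tr S\,\ip{YSY}{P}\tr P$. By the Cauchy--Schwarz inequality, the average of $SY^{(k)}P^{(k)}$ over $k<m$ is thus $O(m^{-1/2})$. Averaging (\ref{adjoint}) now gives $\cL^*\bar P \to 0$ as $m \to \infty$. So a cluster point $P \succeq 0$ of the tuples $\bar P$ satisfies $\cL^*P=0$ and $QP=0$.

Let $H$ be a recession direction. Pairing (\ref{adjoint}) with $H$ gives
$$\ip{\cM H}{P^{(k)}-P^{(k+1)}}=\ip{\cL H}{P^{(k)}} \ge 0.$$
Hence $\ip{\cM H}{P} \ge \tr\cM H>0$. If $HP$ were zero, we would have $\ip{\Pi(H)}{P}=\ip{\cL H}{P}=0$, and then $\ip{\cM H}{P}=0$ by the definition of $\cM$. Therefore $HP \ne 0$, and Lemma \ref{altern} supplies $P'$.

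\medskip
\nt\underline{(d) implies (a)}: We have
$$(\cL^*P)_j=A_jP_j+P_jA_j^T+\sum_{i \ne j}C_{ij}P_iC_{ij}^T=0.$$
For $x \in \ker P_j$, this gives first $P_iC_{ij}^Tx=0$ and then $P_jA_j^Tx=0$. Since also $QP=0$, the family $\ker P$ is invariant. By Lemma \ref{altern}, the restriction to it has no recession direction, and so it has a stabilizing gain $\tilde K$.

Put $K=E\tilde KE^T$, where $E$ is the basis used for the restriction. Then $\cL_K$ preserves $\bS(\ker P)$ and is stable there. This space contains $Q_K$, so the cost integral converges. Moreover, $KP=0$, whence $\cL_K^*P=0$. If $e^{t\cL_K}$ were unbounded, Lemma \ref{perron} would give an eigenvector $Z \succeq 0$ in $\ran\cL_K$ with a nonnegative eigenvalue. But then $\ip{Z}{P}=0$, so $Z \in \bS(\ker P)$, where $\cL_K$ is stable. This contradiction shows that $K$ is a finite-cost gain.
\ep

By Lemma \ref{altern}, mean-square stabilizability is the special case $P=0$ of (\ref{lmi}). Part (i) of the following corollary removes (H2) and (H3) from the convergence statement in \cite{RajXu17} when the shifts are positive.

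\begin{corollary}
\label{cor}
For either algorithm, with admissible shifts $\rho_i>0$, the following hold.
\begin{itemize}
\item[(i)] If $0 \preceq X^{(0)} \preceq \hat X$ for a supersolution $\hat X$, then every inexact run converges to a solution.
\item[(ii)] If the original, unreduced problem satisfies (a) or (d) of Theorem \ref{main}, then every inexact run from every $X^{(0)} \succeq 0$ converges to a solution.
\item[(iii)] Suppose that the reduced problem satisfies the conditions of Theorem \ref{main}. If it is mean-square stabilizable, then the exact run converges to its largest solution. Otherwise its solutions form an unbounded set.
\end{itemize}
\end{corollary}
\bp
In the original coordinates, the identity in (\ref{inexact}) is the orthogonal projector $J$ onto $V(X^{(0)})$.

(i) By Lemma \ref{support}, $J \preceq c\hat X$ for some $c>0$. Lemma \ref{order} then gives $X^{(k)} \preceq (1+c\sum_{l<k}\epsilon_l)\hat X$ by induction. Thus (c) of Theorem \ref{main} holds.

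(ii) Since $J \preceq I$, each run is dominated by an inexact run from $X^{(0)}+I$. For that initial guess the reduced problem is the original one, so the dominating run is bounded. Again (c) holds.

(iii) The first assertion follows from Lemmas \ref{support}, \ref{altern}, and \ref{stab}. In the other case there is a recession direction $H$, and $\cR(tH)=t\cL H+Q \succeq 0$ for $t>0$. Some iterate of the exact run is positive definite, so $\cT^k(tH)$ is bounded by Lemma \ref{order}(ii). It therefore increases to a solution above $tH$, and $t$ is arbitrary.
\ep

We turn to the rate of convergence. Condition (b) below is the eigenvector test for detectability of stochastic systems studied by Damm \cite{Dam07}, with a solution in the role of the output matrix.

\begin{theorem}
\label{rate}
Consider either algorithm, with admissible shifts $\rho_i>0$ and any $X^{(0)} \succeq 0$. For the reduced problem, the following are equivalent.
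\begin{itemize}
\item[(a)] The exact run converges R-linearly.
\item[(b)] There is a solution $Y$ such that
\be
\label{test}
P \succeq 0, \quad s \ge 0, \quad \cL^*P=sP, \quad YP=0 \qquad \Longrightarrow \qquad P=0.
\ee
\end{itemize}
When these hold, so do the conditions of Theorem \ref{main}.
\end{theorem}
\bp
\underline{(b) implies (a)}: We first show that any solution $Y$ satisfying (\ref{test}) is a finite-cost gain. The cost integral converges by (\ref{cost}). If $e^{t\cL_Y}$ were unbounded, Lemma \ref{perron} would give a nonzero $P=\cL_Y^*P' \succeq 0$ with $\cL_Y^*P=sP$ and $s \ge 0$. The function $\ip{e^{t\cL_Y}Y}{P'}$ is bounded by (\ref{cost}), and its derivative is $e^{st}\ip{Y}{P}$. So $YP=0$ and $\cL^*P=sP$, contrary to (\ref{test}).

By Theorem \ref{main}, the run converges. By Lemma \ref{support}, its limit dominates a positive multiple of $Y$, and hence it also satisfies (\ref{test}). From now on, let $Y$ denote the limit, and apply Lemma \ref{linear} with $K=Y$. We shall construct a manifold of zeros of $\cR$ through $Y$ that is tangent to $\ker\cL_Y$.

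Let $J$ be the orthogonal projector onto $\ker Y$, and put $P=\cG_Y^*\cE^*J \succeq 0$. Then $\cL_Y^*P=0$, because $\cE\cG_Y\cL_Y=0$. The maps $\cM$ and $\cL_Y$ preserve $\bS(\ran Y)$, hence so do $\cG_Y$ and $\cE$. Thus $\ip{Y}{P}=\ip{\cE\cG_YY}{J}=0$. By (\ref{test}), $P=0$, and so $\cE^*J=0$. Since $\cE$ is positive, its range $\ker\cL_Y$ lies in $\bS(\ran Y)$.

Each $Z \in \ker\cL_Y$ can therefore be written as $Z=Y\Gamma$. Expanding both sides verifies that the $i$th component of
$$\cL_Y(\Gamma^TY\Gamma)-\Gamma^T(\cL_YZ)-(\cL_YZ)\Gamma+\Gamma^T(\cL_YY)\Gamma$$
equals
$$\sum_{j \ne i}(\Gamma_jC_{ij}-C_{ij}\Gamma_i)^TY_j(\Gamma_jC_{ij}-C_{ij}\Gamma_i) \succeq 0.$$
It follows that $\cL_Y(\Gamma^TY\Gamma) \succeq \Gamma^TQ_Y\Gamma \succeq ZSZ$. By Lemma \ref{linear}(i), $SZU=0$. Consequently, for $Z \in \ker\cL_Y$ and $W \in \bF$,
$$\cR(Y+Z+W)=\cL_YW-(Z+W)S(Z+W) \in \bF.$$
As $\cL_Y$ is invertible on $\bF$, the implicit function theorem gives a smooth map $W(Z)=O(\|Z\|^2)$ into $\bF$ such that $\psi(Z)=Y+Z+W(Z)$ is a zero of $\cR$ for all small $Z \in \ker\cL_Y$.

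The same theorem, applied to (\ref{step}), extends $\cT$ smoothly to a neighborhood of $Y$ in $\bS$. The extension has derivative $\Phi$ at $Y$ and fixes $\psi(Z)$ for small $Z$. Put
$$\nu(X)=X-\psi(\cE(X-Y)), \qquad \Delta^{(k)}=\nu(X^{(k)}) \quad \mbox{for large $k$}.$$
Then $\nu'(Y)=\id-\cE$, and $\nu \circ \psi=0$ because $\cE\bF=0$. Since $X^{(k)}-\Delta^{(k)}$ is a value of $\psi$,
$$\Delta^{(k+1)}=\nu(\cT(X^{(k)}))-\nu(\cT(X^{(k)}-\Delta^{(k)}))=(\Phi-\cE)\Delta^{(k)}+o(\|\Delta^{(k)}\|).$$
The spectral radius of $\Phi-\cE$ is less than one, so $\Delta^{(k)} \to 0$ R-linearly. Finally, $X^{(k+1)}-X^{(k)}=O(\|\Delta^{(k)}\|)$, since $\cT$ fixes $X^{(k)}-\Delta^{(k)}$. Summation proves (a).

\medskip
\nt\underline{(a) implies (b)}: Let $\|X^{(k)}-Y\|=O(\theta^k)$ with $0<\theta<1$. Then $Y$ is a solution. Suppose that it violates (\ref{test}). Consider the positive maps
$$\Psi=\cG_Y^*\cM^*=\id+\cG_Y^*\cL_Y^*, \qquad \Psi_k=\cG_{X^{(k+1)}}^*\cM^*=\Psi+O(\theta^k).$$
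Let $\mu$ be the larger of $1$ and the spectral radius of $\Psi$. We claim that there is a nonzero $P \succeq 0$ with
\be
\label{bad}
\Psi P \succeq \mu P, \qquad \ip{\cM Y}{P}=0.
\ee
If $\mu=1$, take $P$ violating (\ref{test}). Then $\Psi P=P+s\cG_Y^*P \succeq P$, and $\ip{\cM Y}{P}=0$ because $\cM Y \in \bS(\ran Y)$. If $\mu>1$, take a Perron--Frobenius eigenvector of $\Psi$. It satisfies $\mu\cL_Y^*P=(\mu-1)\cM^*P$, and pairing with $Y$ gives $(\mu-1)\ip{\cM Y}{P}=-\mu\ip{Q_Y}{P} \le 0$. This proves (\ref{bad}).

Fix $1<\tau<1/\theta$. In a suitable operator norm, $\Psi_l$ has norm at most $\mu\tau$ for all large $l$. Hence $\|\Psi_k\cdots\Psi_{l-1}\| \le C(\mu\tau)^{l-k}$ for large $k$ and all $l \ge k$. For $k \le l<m$, (\ref{bad}) gives $0 \preceq \Psi^{m-1-l}P \preceq \mu^{k-l-1}\Psi^{m-k}P$. Therefore
$$\Psi_k\cdots\Psi_{m-1}P-\Psi^{m-k}P=\sum_{l=k}^{m-1}\Psi_k\cdots\Psi_{l-1}(\Psi_l-\Psi)\Psi^{m-1-l}P$$
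has norm at most $C'\theta^k\|\Psi^{m-k}P\|$, where $C'$ is independent of $k$ and $m$.

Fix a large $k$ with $C'\theta^k \le \frac12$ and $X^{(k)} \succ 0$. Then the positive semidefinite tuple $\Psi_k\cdots\Psi_{m-1}P$ has norm at least $\frac12\|P\|$ for every $m>k$. On the other hand, (\ref{affine}) gives $X^{(l+1)} \succeq \cG_{X^{(l+1)}}\cM X^{(l)}$, so that
$$\ip{\cM X^{(k)}}{\Psi_k\cdots\Psi_{m-1}P} \le \ip{\cM X^{(m)}}{P} \longrightarrow \ip{\cM Y}{P}=0$$
as $m \to \infty$. This is impossible, because $\cM X^{(k)} \succ 0$.
\ep

In the setting of \cite[Theorem 2.1]{RajXu17}, a short concavity argument in the spirit of \cite{Kra64} gives the rate directly. It also covers zero shifts.

\begin{theorem}
\label{mono}
Consider either algorithm with admissible shifts $\rho_i \ge 0$, and assume (H1) and (H2). Then the exact iterates are subsolutions, stay below $\hat X$, and increase to the least solution $X^\infty$ above $X^{(0)}$. There is an integer $m \ge 1$, depending on the data and on $X^{(0)}$, such that
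$$0 \preceq X^\infty-X^{(k)} \preceq 2^{-\lfloor k/m \rfloor}(X^\infty-X^{(0)}), \qquad k \ge 0.$$
\end{theorem}
\bp
By Lemma \ref{order}, the iterates increase and stay below every supersolution that dominates $X^{(0)}$. By (\ref{step}), they are subsolutions. This proves the first assertion.

The errors $X^\infty-X^{(k)}$ tend to zero, and their ranges lie in that of $X^\infty-X^{(0)}$. Hence $X^{(m)} \succeq \frac12(X^{(0)}+X^\infty)$ for some $m \ge 1$. Since $\cT^k$ is order-preserving and concave, $X^{(k+m)} \succeq \frac12(X^{(k)}+X^\infty)$ for every $k$. Thus the error is at least halved every $m$ steps.
\ep

\section{Illustrative Examples}
\label{examples}

We first revisit the example of \cite{RajXu17}, and then examine the scope of Theorem \ref{main}. All coupling constants that are not listed are zero, and $e_1,e_2$ are the unit vectors of $\mathbb R^2$.

\begin{example}
{\rm (\cite[Example 3.1]{RajXu17})} Take $N=2$, $\delta_{1,2}=2$, $\delta_{2,1}=3$, $Q_1=2e_2e_2^T$, $Q_2=\frac32e_2e_2^T$, $S_i=B_iB_i^T$, and $\rho_i>1$, where
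$$A_1=\begin{bmatrix}1&-2\\0&-1\end{bmatrix}, \quad A_2=\begin{bmatrix}1&-1\\0&-3\end{bmatrix}, \quad B_1=\begin{bmatrix}5\\-5\end{bmatrix}, \quad B_2=\begin{bmatrix}6\\3\end{bmatrix}.$$
\end{example}

Starting from $0$ and from $3I$, Rajasingam and Xu compute a solution $X^-$ whose components have range $\mathbb Re_2$, and a solution $X^+ \succ 0$. We can determine the limit for every positive semidefinite initial guess.

A recession direction would have the form $H=(\alpha vv^T,\beta ww^T)$, with $v=(1,1)^T$, $w=(1,-2)^T$, and $\alpha,\beta \ge 0$. The quadratic form of $(\cL H)_1$ at $(2,1)^T$ is $-6\alpha$, and that of $(\cL H)_2$ at $e_2$ is $3\alpha-20\beta$. So there is no recession direction. The only invariant families are $V_1=V_2=\mathbb Re_2$ and $V_1=V_2=\mathbb R^2$. By Corollary \ref{cor} and Theorem \ref{rate}, both algorithms converge R-linearly from every $X^{(0)} \succeq 0$. The limit is $X^-$ if $X_1^{(0)}e_1=X_2^{(0)}e_1=0$, and it is $X^+$ otherwise.

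In particular, the subsolution $\frac12X^+$ leads to $X^+$. The minimality of the limit in \cite[Corollary 2.2]{RajXu17} should therefore be read as minimality among the solutions above $X^{(0)}$, as in Theorem \ref{mono}.

\begin{example}
Consider the scalar equations with
$$\cR_1=-x_1+x_2+x_3, \qquad \cR_2=x_1-x_2,$$
$$\cR_3=-2x_3-x_3^2+x_4, \qquad \cR_4=x_3-2x_4.$$
\end{example}

Since $\cR_1+\cR_2=x_3$, hypothesis (H1) fails whenever $x_3^{(0)}>0$. The tuple $(1,1,0,0)$ is a recession direction, so the problem is not mean-square stabilizable. Its solutions are $(a,a,0,0)$ with $a \ge 0$, and all of them are singular. However, $Q=0$ and $\cL$ has the eigenvalues $0,-1,-2,-3$, so $K=0$ is a finite-cost gain. By Corollary \ref{cor}(ii), both algorithms converge from every nonnegative initial guess, for all positive shifts.

\begin{example}
Take three scalar equations with $A_i=-\frac12$, $S_i=1$, $Q_i=0$, and $\delta_{1,2}=\delta_{2,3}=\delta_{3,1}=2$.
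\end{example}

Here $(1,1,1)$ is a solution, and zero shifts are admissible. With these shifts, Algorithm \ref{accel} alternates between $(1,0,1)$ and $(0,1,0)$. Thus the assumption of positive shifts cannot be dropped from Theorem \ref{main} or Corollary \ref{cor}(i).

\begin{example}
\label{fragile}
Let $A_0=e_1e_2^T$ and $S_0=e_2e_2^T$. Take $N=3$, $Q=0$, $\rho_i=\frac12$, $\delta_{1,2}=\delta_{2,3}=\delta_{3,2}=1$, and
$$A_1=\diag(0,-1), \quad S_1=0, \quad A_2=A_3=A_0-\tfrac12I, \quad S_2=S_3=S_0.$$
\end{example}

Condition (d) of Theorem \ref{main} fails for this problem. Indeed, let $P \succeq 0$ satisfy $\cL^*P=0$, and write $P_2+P_3=(p_{ab})$. Adding the second and third components of $\cL^*P$ gives
$$P_1=-\begin{bmatrix}2p_{12}&p_{22}\\p_{22}&0\end{bmatrix}.$$
Semidefiniteness forces $p_{22}=0$ and then $p_{12}=0$, so $P_1=0$. But the $(1,1)$ entry of $(\cL^*P')_1$ is always zero, and so (\ref{lmi}) cannot hold.

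Nevertheless, an exact run from a positive definite initial guess can converge. Put $f(W)=A_0^TW+WA_0-WS_0W$. If Algorithm \ref{ricca} starts with equal second and third components, their common value obeys
$$f(W^{(k+1)})=2(W^{(k+1)}-W^{(k)}).$$
Let $\Lambda=\diag(3,1)$. Since $(A_0+\Lambda,S_0)$ is controllable, there is $G_0 \succ 0$ with $f(G_0)+\Lambda G_0+G_0\Lambda=-I$. For $D=\diag(t^{-3/2},t^{-1/2})$ and $G(t)=DG_0D$, we find that
$$f(G(t))-2\big(G(t)-G(t-1)\big)=t^{-1}D\big(-I+O(t^{-1})\big)D \preceq 0$$
for all $t \ge t_0$, if $t_0$ is large enough.

Start from $(I,G(t_0),G(t_0))$. By Lemma \ref{care}, $W^{(k)} \preceq G(t_0+k)$. Hence $W^{(k)} \to 0$, and its $(1,1)$ entry is $O(k^{-3})$. The entries $x_{ab}$ of the first component are updated from the entries $w_{ab}$ of $W^{(k)}$ by
$$x_{11} \mapsto x_{11}+w_{11}, \qquad x_{12} \mapsto \tfrac12(x_{12}+w_{12}), \qquad x_{22} \mapsto \tfrac13(x_{22}+w_{22}).$$
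So the exact run converges. By Theorem \ref{main}, some inexact run from the same initial guess is unbounded, and by Theorem \ref{rate} the exact convergence is not R-linear.

\section{Concluding Remarks}
\label{concl}

For positive shifts, we have characterized two properties of the Riccati iterations from an arbitrary positive semidefinite initial guess: convergence under the summable errors (\ref{inexact}), and R-linear convergence in exact arithmetic. Each depends on the initial guess only through the invariant subspaces that it generates. Neither is affected by acceleration or by the choice of positive admissible shifts.

One question is not settled here. When (\ref{lmi}) is infeasible for the reduced problem, the exact run may still be bounded, as in Example \ref{fragile}. Such a run cannot converge R-linearly, and summable errors can make it unbounded. We do not know whether it must converge.

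It would also be of interest to allow shifts that vary from step to step. The projector $\cE$ in Lemma \ref{linear} depends on the shifts, so the proof of Theorem \ref{main} does not cover that case.

\end{document}
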